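\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\beff}{\beta_{\mathrm{eff}}}

\begin{document}
\begin{frontmatter}

\title{A Proof by Concavity of the Pitchfork Bifurcation and of Convergence\\ to the Mean Voter in Two-Party Spatial Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the satisficing model of two-party competition, a tolerance parameter $q$ decides whether the parties share a platform or separate. For a smooth decreasing kernel with integrable derivatives and a bounded continuous voter density, Machado and Venegeroles showed that the first-order conditions undergo a supercritical pitchfork bifurcation where a linear coefficient crosses zero and an effective cubic coefficient is negative. We give a simpler proof. The game has a potential, and the cubic condition says that this potential has a negative definite Hessian as a function of the midpoint and the \emph{squared} distance between the parties. The pitchfork is then the passage of a maximizer from the edge of a rectangle to its interior. The argument needs no reduction to a normal form, no implicit function theorem, and no derivative in $q$. After a rescaling, the same potential shows that for large $q$ there is exactly one pure Nash equilibrium. It is non-polarized, and it tends to the mean voter if the density has a finite first moment.
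\end{abstract}

\end{frontmatter}

\section{Introduction}

Since Hotelling \cite{Hotelling} and Downs \cite{Downs}, the benchmark prediction for two competitors on a line has been that they meet at the median. This prediction is sensitive to how voters choose: Hinich \cite{Hinich} showed that random errors in voting can move the equilibrium to the mean. In the satisficing model of Yang, Abrams, Kernell and Motter \cite{YAKM}, a voter picks at random among the parties that she finds acceptable, and abstains if there are none. With Gaussian satisfaction and Gaussian voters, the parties separate once tolerance drops below an explicit threshold. The model has since been extended to several dimensions \cite{Ven} and to parties represented by distributions \cite{LHD,LL}.

Machado and Venegeroles \cite{MV} treat general kernels and densities. Their central result \cite[Theorem~1]{MV} is a local pitchfork theorem. Its proof applies the implicit function theorem once to continue the political center and again to eliminate the midpoint, and then expands the reduced equation to third order. A separate analysis, based on Taylor expansions and tail estimates, shows that best replies approach the mean as tolerance grows.

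Here we obtain both results from the fact that a strictly concave function has at most one critical point. Near the threshold, we write the potential of the game in terms of the midpoint and the squared distance. The effective cubic coefficient then appears in a $2\times2$ determinant, and its sign gives concavity. The number of branches, their asymptotics and their stability all follow. One hypothesis of \cite[Theorem~1]{MV} turns out to be automatic, and its transversality hypothesis serves only to make the linear coefficient change sign. For large tolerance, we measure positions in units of $q$. The potential then converges to an explicit function, which gives uniqueness of the Nash equilibrium with no moment condition. Convergence to the mean needs one moment, where \cite{MV} uses two.

The ingredients have precedents. Our potential is, up to normalization, the one that Lanzetti, Hajar and D\"orfler \cite[proof of Theorem~4]{LHD} use in the Gaussian case, where they exploit its concavity near an already polarized equilibrium. It is of the type introduced by Rosenthal \cite{Rosenthal} (see also \cite{MS}), and related location games are known to have potentials \cite{SW,BT}. Writing an even function in terms of the square of its argument goes back to Whitney \cite{Whitney}, and is standard in Landau's theory of phase transitions and in bifurcation theory with reflection symmetry \cite{GS}. The usual short route to a pitchfork divides out the trivial branch and applies the implicit function theorem \cite{CR}; it requires differentiability in the parameter and a further computation to find the direction of branching. Our contribution is to identify the hypotheses of \cite{MV} with concavity, which makes these steps unnecessary. No result of \cite{MV} is used in the proofs.

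Section~\ref{sec:model} recalls the model and Section~\ref{sec:results} summarizes the results. Section~\ref{sec:general} proves the pitchfork theorem, and Section~\ref{sec:high} treats large tolerance. Sections~\ref{sec:sym} and~\ref{sec:example} specialize to symmetric electorates, and Section~\ref{sec:concl} concludes.

\section{The Model}\label{sec:model}

Two parties choose positions $u,v\in\R$. A voter at $x$ is satisfied with a party at $u$ with probability $f(|x-u|/q)$, independently for the two parties, where $q>0$ is the tolerance. The following assumptions are those of \cite{MV} and hold throughout.

\begin{assumption}\label{as:f}
The kernel $f:[0,\infty)\to[0,1]$ is strictly decreasing and of class $C^4$, with $f(0)=1$, $f'(0)=0$, $f''(0)<0$ and $f(\infty)=0$. Its first four derivatives are integrable.
\end{assumption}

\begin{assumption}\label{as:rho}
The position $X$ of a random voter has a bounded continuous density $\rho$.
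\end{assumption}

A voter who is satisfied with both parties tosses a fair coin. The expected vote shares are therefore
\begin{equation}\label{eq:V}
V_{1,q}(u,v)=\E\Bigl[f\bigl(\tfrac{|X-u|}{q}\bigr)\Bigl(1-\tfrac12 f\bigl(\tfrac{|X-v|}{q}\bigr)\Bigr)\Bigr],
\qquad V_{2,q}(u,v)=V_{1,q}(v,u).
\end{equation}

\begin{assumption}
Each party seeks to maximize its own expected vote share.
\end{assumption}

As in the bifurcation theorem of \cite{MV}, an \emph{equilibrium} is a solution of the first-order conditions $\partial_uV_{1,q}=\partial_vV_{2,q}=0$. It is \emph{stable} if the linearization of $\dot u=\partial_uV_{1,q}$, $\dot v=\partial_vV_{2,q}$ has negative eigenvalues, and \emph{unstable} if it has a positive one. We reserve \emph{Nash equilibrium} for a pair of positions that are global best replies to each other.

\section{Main Results}\label{sec:results}

Write $(u,v)=(m+d,m-d)$ and
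\[
F_q^{\pm}(m,d)=\tfrac12\bigl(\partial_uV_{1,q}\pm\partial_vV_{2,q}\bigr).
\]
Equilibria are the zeros of $\widehat F_q=(F_q^+,F_q^-)$, and the dynamics above read $(\dot m,\dot d)=\widehat F_q$. A \emph{center} is a number $m$ with $F_q^+(m,0)=0$. At a center we set
\[
\alpha=\partial_mF_q^+,\qquad \mu=\partial_dF_q^-,\qquad
\beta=\tfrac16\,\partial_d^3F_q^-,\qquad C=\partial_m\partial_dF_q^-,
\]
all evaluated at $(m,0)$. Along a branch of centers $m_0(q)$ we write $\alpha(q)$, $\mu(q)$, and so on.

\subsection{Equilibria in the Symmetric Case}

If $\rho$ is even and $\rho(0)>0$, the origin is a center for every $q$, and $\mu$ vanishes at some $q_c$. If moreover $\beta(q_c)\ne0$, then for $q$ near $q_c$ there is a pair of polarized equilibria near the origin exactly when $\mu(q)\beta(q_c)<0$ (Corollary~\ref{cor:sym}).

\subsection{Equilibria in the General Case}

For arbitrary $\rho$, consider a center at which $\mu=0$ and the effective cubic coefficient $\beff$ of Definition~\ref{def:beff} is negative. Near this center and this value of $q$, Theorem~\ref{thm:pitchfork} gives two regimes.
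\begin{itemize}
\item \textit{Convergence, $\mu(q)\le0$.} The only equilibrium is $(m_0(q),0)$.
\item \textit{Divergence, $\mu(q)>0$.} This equilibrium is unstable, and there are exactly two others. They are stable and satisfy $d^2\sim-\mu/\beff$.
\end{itemize}
Lemma~\ref{lem:sign} gives conditions under which $\mu$ has a zero.

\subsection{High-tolerance Limit: Convergence to the Mean}

For large $q$ there is exactly one Nash equilibrium, and the two parties take the same position in it. If $\E|X|<\infty$, this position tends to $\E X$ as $q\to\infty$ (Theorem~\ref{thm:mean}).

\section{Proof of the General Case}\label{sec:general}

\subsection{The Potential and the First-Order Conditions}

Put $g(t)=1-\frac12f(|t|)$. This function is even, takes values in $[\frac12,1]$, and increases strictly with $|t|$. Define
\[
P_q(u,v)=-\E\Bigl[g\bigl(\tfrac{u-X}{q}\bigr)\,g\bigl(\tfrac{v-X}{q}\bigr)\Bigr],
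\qquad W_q(m,d)=P_q(m+d,m-d).
\]
Substituting $f=2(1-g)$ in \eqref{eq:V} gives
\[
V_{1,q}(u,v)=2P_q(u,v)+2\,\E\, g\bigl(\tfrac{v-X}{q}\bigr).
\]
The last term does not involve $u$, and $P_q$ is symmetric. Hence each party maximizes $P_q$ in its own variable, and
\begin{equation}\label{eq:grad}
\widehat F_q=\nabla W_q,\qquad W_q(m,-d)=W_q(m,d).
\end{equation}

The first lemma only checks that the derivatives defining $\alpha,\mu,\beta,C$ exist and are continuous. The check is needed because $g'''$ may jump at $0$.

\begin{lemma}[Regularity]\label{lem:reg}
The functions $g,g',g''$ are bounded and Lipschitz. The partial derivatives of $P_q$ in $(u,v)$ up to order four exist and are continuous in $(u,v,q)$.
\end{lemma}

\begin{proof}
Each of $f',f'',f'''$ is integrable with integrable derivative, so it is bounded and vanishes at infinity. Since $f'(0)=0$, we have $g\in C^2$, and $g'''$ is bounded and continuous off $0$. This gives the first claim. As $X$ has no atoms, dominated convergence lets us differentiate each factor in $P_q$ up to three times, with jointly continuous results.

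By symmetry, only $\partial_u^4P_q$ remains. For $t\neq0$ we have $g'''(t)=\nu((-\infty,t])$, where $\nu=-\frac12f^{(4)}(|y|)\,dy-f'''(0)\delta_0$ is a finite signed measure. With $w(x)=g(\frac{v-x}{q})\rho(x)$, Fubini's theorem gives
\[
-q^3\,\partial_u^3P_q=\int\nu(dy)\int_{-\infty}^{u-qy}w(x)\,dx .
\]
Since $w$ is bounded and continuous in $(x,v,q)$, the right side has the jointly continuous $u$-derivative $\int w(u-qy)\,\nu(dy)$.
\end{proof}

Differentiating $W_q$ twice at a center gives
\begin{equation}\label{eq:alphamu}
\alpha=-\frac{2}{q^2}\,\E\bigl[gg''+g'^2\bigr],\qquad
\mu=-\frac{2}{q^2}\,\E\bigl[gg''-g'^2\bigr],
\end{equation}
with $g$ and its derivatives evaluated at $(m-X)/q$. The density $\rho$ is positive on some interval, and $g'$ does not vanish identically on any interval. So $\E[g'^2]>0$, and
\begin{equation}\label{eq:order}
\alpha<\mu\quad\text{at every center.}
\end{equation}

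The next lemma recovers the existence of a threshold \cite[Lemma~4 and Theorem~3]{MV}. Its conditions on the branch are those used in the proofs given there. Theorem~\ref{thm:pitchfork} does not depend on it.

\begin{lemma}[Sign change of $\mu$]\label{lem:sign}
Let $m_0(q)$, $q>0$, be a continuous branch of centers that is bounded for large $q$ and stays in a compact subset of $\{\rho>0\}$ for small $q$. Then $\mu$ is continuous, positive for small $q$ and negative for large $q$. In particular it has a zero.
\end{lemma}

\begin{proof}
The function $\psi=2(g'^2-gg'')$ is bounded, continuous and integrable, and $\psi(0)=f''(0)/2$. Integration by parts gives $\int_\R\psi=4\int_\R g'^2>0$. By \eqref{eq:alphamu},
\begin{equation}\label{eq:mu}
q^2\mu(q)=\E\,\psi\bigl(\tfrac{m_0(q)-X}{q}\bigr)=q\int_\R\psi(t)\,\rho\bigl(m_0(q)-qt\bigr)\,dt .
\end{equation}
Apply dominated convergence. The first expression shows that $\mu$ is continuous and that $q^2\mu(q)\to\psi(0)<0$ as $q\to\infty$. The second shows that $q\mu(q)=\rho(m_0(q))\int_\R\psi+o(1)$ as $q\to0$.
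\end{proof}

\subsection{Local Pitchfork Bifurcation}

\begin{definition}[Effective cubic coefficient]\label{def:beff}
At a center with $\alpha\neq0$, put $\beff=\beta-C^2/(2\alpha)$.
\end{definition}

This is the coefficient $\beta-C\,\partial_d^2F_q^+/(2\alpha)$ of \cite{MV}, because $\partial_d^2F_q^+=\partial_m\partial_d^2W_q=C$ by \eqref{eq:grad}.

\begin{theorem}[Local pitchfork bifurcation]\label{thm:pitchfork}
Let $m^*$ be a center for $q=q_c$ at which $\mu=0$, so that $\alpha<0$ by \eqref{eq:order}. Suppose that $\beff<0$ there. Then there are neighborhoods $I$ of $q_c$ and $\mathcal U$ of $(m^*,0)$ such that, for $q\in I$, the set $\mathcal U$ contains exactly one equilibrium with $d=0$. This equilibrium $(m_0(q),0)$ is continuous in $q$, and the following hold.
\begin{enumerate}
\item[(a)] If $\mu(q)\le0$, it is the only equilibrium in $\mathcal U$. It is stable if $\mu(q)<0$.
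\item[(b)] If $\mu(q)>0$, it is unstable, and $\mathcal U$ contains exactly two other equilibria $(m_\pm,d_\pm)$. Both are stable, and as $q\to q_c$,
\[
d_\pm=\pm\sqrt{-\mu(q)/\beff(q)}+o\bigl(\sqrt{\mu(q)}\bigr),\qquad
m_+=m_-=m_0(q)+O(\mu(q)).
\]
\end{enumerate}
In particular, if $\mu'(q_c)$ exists and is nonzero, then (a) holds on one side of $q_c$ and (b) on the other, which is a supercritical pitchfork.
\end{theorem}

\begin{proof}
\emph{The squared distance.} Put $s=d^2/2$ and $\Pi_q(m,s)=W_q(m,\sqrt{2s})$, so that $\partial_s=d^{-1}\partial_d$. If a function $e(m,d)$ is even in $d$ and of class $C^k$ with $k\ge2$, then
\[
d^{-1}\partial_de(m,d)=\int_0^1(\partial_d^2e)(m,\tau d)\,d\tau
\]
is even and of class $C^{k-2}$. Applying this twice to $W_q$ shows that $\Pi_q$ is $C^2$ up to the edge $s=0$, with derivatives continuous in $(m,s,q)$. By \eqref{eq:grad},
\begin{equation}\label{eq:FPi}
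F_q^+=\partial_m\Pi_q,\qquad F_q^-=d\,\partial_s\Pi_q .
\end{equation}
Comparing Taylor coefficients in \eqref{eq:FPi}, we find that at a center
\begin{equation}\label{eq:H}
\nabla\Pi_q=\begin{pmatrix}0\\ \mu\end{pmatrix},\qquad
H:=\nabla^2\Pi_q=\begin{pmatrix}\alpha&C\\ C&2\beta\end{pmatrix},\qquad
\det H=2\alpha\beff .
\end{equation}
At $(m^*,q_c)$ we have $\alpha<0$ and $\det H>0$, so $H$ is negative definite. Choose $r>0$ and $I$ so that $\nabla^2\Pi_q$ is negative definite on $R=[m^*-r,m^*+r]\times[0,r^2/2]$ for all $q\in I$. Put $\mathcal U=(m^*-r,m^*+r)\times(-r,r)$.

\emph{Counting.} Let $z(q)$ be the maximizer of $\Pi_q$ on $R$, and let $z_0(q)=(m_0(q),0)$ be its maximizer on the edge $s=0$. Both are unique, and hence continuous in $q$ by compactness. Both equal $(m^*,0)$ at $q_c$, since the gradient vanishes there. Shrink $I$ so that neither meets the other three sides of $R$.

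By \eqref{eq:FPi} and strict concavity, $z_0$ is the only equilibrium in $\mathcal U$ with $d=0$. The remaining equilibria come in pairs $\pm d$, one pair for each critical point of $\Pi_q$ in the interior of $R$. Such a critical point can only be $z$. So there is one pair if $z\ne z_0$, and none otherwise. Since $\nabla\Pi_q(z_0)=(0,\mu)$, concavity shows that $z=z_0$ if and only if $\mu\le0$.

\emph{Asymptotics.} Let $\mu>0$, so that $\nabla\Pi_q(z)=0$. Integrating the Hessian along the segment from $z_0$ to $z$ gives $(H+o(1))(z-z_0)=-(0,\mu)$ as $q\to q_c$, with $H$ taken at $z_0$. Therefore
\[
z-z_0=\frac{\mu}{2\alpha\beff}\,(C,\,-\alpha)+o(\mu).
\]
The two coordinates give $m_\pm-m_0=O(\mu)$ and $d_\pm^2=-\mu/\beff+o(\mu)$.

\emph{Stability.} By \eqref{eq:FPi}, the Jacobian of $\widehat F_q$ at $(m_0,0)$ is $\operatorname{diag}(\alpha,\mu)$, with $\alpha<0$. At $(m_\pm,d_\pm)$ it is $J\,\nabla^2\Pi_q(z)\,J$ with $J=\operatorname{diag}(1,d_\pm)$, which is negative definite.
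\end{proof}

\begin{remark}
Theorem~\ref{thm:pitchfork} contains \cite[Theorem~1]{MV}, which also assumes $\alpha(q_c)\ne0$ and $\mu'(q_c)\ne0$. That statement writes $m_\pm=m_0+h(q,d_\pm)$, where $m_0+h(q,d)$ is the local solution of $F_q^+=0$. The two descriptions agree because $F_q^+$ is strictly decreasing in $m$ on $\mathcal U$.
\end{remark}

\section{Proof of the High-tolerance Limit}\label{sec:high}

\begin{theorem}[Uniqueness and convergence to the mean]\label{thm:mean}
There are $Q,\delta>0$ such that the following hold for $q\ge Q$.
\begin{enumerate}
\item[(a)] For every $v$, the function $V_{1,q}(\cdot,v)$ is strictly concave on $[-\delta q,\delta q]$. It has a unique global maximizer $B_q(v)$, which lies in this interval. The same holds for party 2.
\item[(b)] The game has exactly one Nash equilibrium, and it has the form $u=v=m_0(q)$. It is stable, and it is the only solution of the first-order conditions in $[-\delta q,\delta q]^2$.
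\item[(c)] If $\E|X|<\infty$, then $\sup_v|B_q(v)-\E X|\to0$ as $q\to\infty$. In particular $m_0(q)\to\E X$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the variables $(a,b)=(u/q,v/q)$, each party minimizes
\[
\Phi_q(a,b)=-P_q(qa,qb)=\E\bigl[g(a-X/q)\,g(b-X/q)\bigr].
\]
Let $\Phi(a,b)=g(a)g(b)$. Since $g,g',g''$ are bounded and Lipschitz, $\Phi_q-\Phi$ and its derivatives up to order two are bounded on $\R^2$ by a constant times $\E\min(1,|X|/q)$. This tends to $0$, which has two consequences.

First, $\Phi(a,b)-\Phi(0,b)\ge\frac12(g(\eta)-g(0))>0$ whenever $|a|\ge\eta>0$. So for each $\eta>0$ and all large $q$,
\begin{equation}\label{eq:dom}
\Phi_q(a,b)>\Phi_q(0,b)\qquad\text{for all }|a|\ge\eta,\ b\in\R .
\end{equation}
Second, $\nabla^2\Phi(0,0)=\frac12g''(0)\,\mathrm{Id}$, and $g''(0)>0$. Fix $\delta$ so that $\nabla^2\Phi$ is positive definite on $S=[-\delta,\delta]^2$; in particular $g''>0$ on $[-\delta,\delta]$. For large $q$, the Hessian $\nabla^2\Phi_q$ is then positive definite on $S$, and $\partial_a^2\Phi_q>0$ on $[-\delta,\delta]\times\R$. Together with \eqref{eq:dom} for $\eta=\delta$, this proves (a).

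The minimizer of $\Phi_q$ on $S$ is unique, so by symmetry it lies on the diagonal. By \eqref{eq:dom}, each of its coordinates is a global best reply to the other. Conversely, every Nash equilibrium lies in $S$ by \eqref{eq:dom} and is a critical point of $\Phi_q$. There is at most one critical point in $S$, and the Hessian there is positive definite. This proves (b).

For (c), write $g'(t)=t\kappa(t)$, where $\kappa(t)=\int_0^1g''(\tau t)\,d\tau$ is bounded and continuous. Take any sequences $q_n\to\infty$ and $v_n\in\R$, and let $u_n=B_{q_n}(v_n)$. The first-order condition for $u_n$ reads
\[
\E\bigl[(u_n-X)\,w_n\bigr]=0,\qquad
w_n=\kappa\Bigl(\frac{u_n-X}{q_n}\Bigr)\,\frac{g((v_n-X)/q_n)}{g(v_n/q_n)} .
\]
By \eqref{eq:dom}, $u_n/q_n\to0$. Since $g$ is Lipschitz and $g\ge\frac12$, the weights $w_n$ are uniformly bounded and tend pointwise to $\kappa(0)>0$. Dominated convergence gives $u_n=\E[Xw_n]/\E[w_n]\to\E X$. The sequences were arbitrary, so the convergence is uniform in $v$. Finally, $m_0(q)=B_q(m_0(q))$.
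\end{proof}

\begin{remark}
Let $\E|X|<\infty$. Parts (a) and (c) contain \cite[Lemmas~5 and~6]{MV}, with $[\E X-1,\E X+1]$ as the fixed interval of concavity. Moreover, $F_q^+(m,0)=-\frac2q\,\E[(gg')(\frac{m-X}{q})]$ is then $C^1$ in $(q,m)$, and $\alpha<0$ at $m_0(q)$. So $m_0$ is $C^1$ for $q>Q$, by the implicit function theorem and the uniqueness in (b).
\end{remark}

\section{Proof of the Symmetric Case}\label{sec:sym}

\begin{corollary}\label{cor:sym}
Let $\rho$ be even. Then $m_0\equiv0$ is a branch of centers, along which $C=0$ and
\[
\mu(q)=\frac2q\int_0^\infty\Bigl[f''(t)\bigl(1-\tfrac12f(t)\bigr)+\tfrac12f'(t)^2\Bigr]\rho(qt)\,dt .
\]
\begin{enumerate}
\item[(a)] If $\rho(0)>0$, then $\mu$ is positive for small $q$, negative for large $q$, and has a zero.
\item[(b)] Suppose $\mu(q_c)=0$ and $\beta(q_c)\ne0$. For $q$ near $q_c$, the equilibria near the origin are $(0,0)$ and, exactly when $\mu(q)\beta(q_c)<0$, one pair $(0,\pm d(q))$. If $\beta(q_c)<0$, this pair is the stable pair of Theorem~\ref{thm:pitchfork}.
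\item[(c)] For large $q$, the unique Nash equilibrium places both parties at the median $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Now $W_q$ is also even in $m$, so $F_q^+(0,d)=0$ and $C=0$. The formula for $\mu$ is \eqref{eq:mu}, and (a) is Lemma~\ref{lem:sign}.

For (b), $F_q^+$ is strictly decreasing in $m$ near the origin by \eqref{eq:order}, so all nearby equilibria have $m=0$. By \eqref{eq:FPi}, those with $d\ne0$ correspond to the positive zeros of $s\mapsto\partial_s\Pi_q(0,s)$. On a fixed small interval $[0,s_1]$, and for $q$ near $q_c$, this function starts at $\mu(q)$ and has slope close to $2\beta(q_c)$. It is therefore strictly monotone and has the sign of $\beta(q_c)$ at $s_1$. So it has one zero in $(0,s_1)$ if $\mu(q)\beta(q_c)<0$, and none otherwise.

For (c), the reflection $(u,v)\mapsto(-u,-v)$ must fix the unique Nash equilibrium of Theorem~\ref{thm:mean}.
\end{proof}

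\section{Symmetric Electorate Example}\label{sec:example}

For $f(t)=e^{-t^2/2}$ and a standard normal $X$, two Gaussian integrals give
\[
\partial_s\Pi_q(0,s)=A_1e^{-2s/q^2}-A_2e^{-s/(q^2+1)},\qquad
A_1=\frac{1}{2q\sqrt{q^2+2}},\quad A_2=\frac{q}{(q^2+1)^{3/2}} .
\]
Thus $\mu=A_1-A_2$, which vanishes at the threshold $q_c\approx0.807$ of \cite{YAKM}. There $2\beta=A_1\bigl((q_c^2+1)^{-1}-2q_c^{-2}\bigr)<0$, so Theorem~\ref{thm:pitchfork} applies.

\section{Conclusion}\label{sec:concl}

The pitchfork theorem and the high-tolerance limit of \cite{MV} both come from concavity of one potential. The right coordinates are $(m,d^2/2)$ near a threshold with $\beff<0$, and $(u/q,v/q)$ for large $q$.

As in \cite[Theorem~1]{MV}, the bifurcation result is local, concerns the first-order conditions, and takes the sign of $\beff$ as a hypothesis. We do not assert that this sign is generic. The hysteresis described in \cite{MV} rests on numerical computation and qualitative discussion rather than on a theorem, and is not addressed here.

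\end{document}
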